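# The Limits of Sampling for Maximum Inner Product Search with I.I.D. Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Yu and Hsieh showed that sampling beats linear search for Maximum Inner Product Search (MIPS) when the data are non-negative and the $n$ inner products are i.i.d. from an exponential law, or a heavy-tailed law of finite variance. We determine how much this hypothesis can save at constant success probability, for a class of regular laws that includes the exponential, Weibull, log-normal and Pareto laws.

We first prove unconditional lower bounds for *screening algorithms*, which use a short summary of the data to read candidates non-adaptively from an arbitrary table of polynomial size. Sampling from a power of the inner product matches these bounds. For exponential scores in dimension $d=n^\delta$ with $\frac1{k+1}<\delta<\frac1k$, the optimal screening budget is $\Theta(n/\log^k n)$. In particular, Sampling-MIPS is optimal up to a constant factor when $\frac12<\delta<1$. In dimension $n^{o(1)}$, we determine the logarithm of the optimal saving to first order whenever that saving is subpolynomial.

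We then consider arbitrary algorithms with polynomial pre-processing time. For exponential scores, query time $n^{1-\Omega(1)}$ is attainable when $d=O(\log n)$. Under the randomized Orthogonal Vectors Conjecture, it is unattainable when $d=\omega(\log n)$. For log-normal scores the corresponding threshold is $\log d=\Theta(\sqrt{\log n})$.

## 1 Introduction

In Maximum Inner Product Search (MIPS), we pre-process vectors $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d$ so that, given a query $\mathbf w$, we can quickly find
$$\operatorname*{argmax}_{j=1,\dots,n}\ c_j,\qquad c_j=\mathbf w^T\mathbf h_j .$$
The problem arises whenever a model scores many items by inner products and reports the best one. Its worst case is believed to require almost linear query time, so it is natural to make assumptions on the *scores* $c_j$.

Ding, Yu and Hsieh (2019) take this route. On non-negative data, their Sampling-MIPS algorithm draws index $j$ with probability proportional to $c_j$. Their Theorem 2 and Corollary 1 assume that the scores are i.i.d., and either exponential or heavy-tailed with finite variance. For a small constant $\rho$, they show that $O(\rho n)$ samples miss the best item with probability $O(n^{-\rho})$. For exponential scores, the same calculation gives constant success probability from $O(n/\log n)$ samples.

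Can a better algorithm save more than this logarithmic factor? Known lower bounds do not answer the question. Their instances typically have a planted answer separated from all other scores by an empty gap. The i.i.d. hypothesis excludes such instances, since it prescribes the whole histogram of the scores, including its extreme tail.

In this paper, we answer the question for all laws whose tails satisfy a regularity condition (Definition 1).

- **An upper bound.** We analyze sampling with probability proportional to $c_j^k$ (Theorem 1).
- **A matching unconditional lower bound.** With a suitable $k$, this sampler is optimal among screening algorithms (Theorem 2). For $d=n^\delta$ with $0<\delta<1$ and $1/\delta$ not an integer, the bounds match up to a constant factor if the law has enough finite moments (Corollary 1). For $3\log n\le d\le n^{o(1)}$, the optimal saving is $\Gamma^{1+o(1)}$ for an explicit quantity $\Gamma$, provided $\Gamma=n^{o(1)}$ (Corollary 2).
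- **A threshold for all algorithms.** In the latter range of dimensions, query time $n^{1-\Omega(1)}$ is attainable if $\Gamma\ge n^{\Omega(1)}$. If $\Gamma=n^{o(1)}$ and the law is computable, attaining it with polynomial pre-processing would refute the randomized Orthogonal Vectors Conjecture (Theorem 3).

Both lower bounds apply even to algorithms that need only work when the items are i.i.d. and their scores have exactly the prescribed law.

**Notations:** $H$ is the matrix with rows $\mathbf h_j^T$, and $c_{\max}=\max_jc_j$. The score law $F$ has density $f$ and tail $\bar F=1-F$. Logarithms are natural unless marked otherwise, and $x_+=\max(x,0)$. All statements are for sufficiently large $n$. Hidden constants may depend on $F$ and on other fixed parameters.

## 2 Related Work

### 2.1 Sampling algorithms for MIPS

Sampling in proportion to a non-negative inner product is due to Cohen and Lewis (1999). Ballard et al. (2015) estimate squared inner products, and Ding et al. (2019) handle signed data. Lorenzen and Pham (2020) give a new concentration analysis and a deterministic variant, dWedge. These works prove upper bounds. Our sampler applies the Cohen–Lewis method to tensor powers, a standard way to amplify gaps (Valiant, 2015; Chen, 2018). Our main contribution is the lower bounds.

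### 2.2 Conditional lower bounds

Ahle et al. (2016), Abboud et al. (2017) and Rubinstein (2018) prove conditional hardness of approximate MIPS. The closest result to Theorem 3 is due to Chen (2018). For the Boolean batch problem with $\omega(\log n)\le d\le n^{o(1)}$, he shows that approximation ratio $(d/\log n)^{\Omega(1)}$ is attainable in truly subquadratic time, while ratio $(d/\log n)^{o(1)}$ is conditionally hard.

These results do not control the law of the scores. We obtain a gap from Rubinstein's protocol, as Chen does. We then show how a query can correct its own score histogram with $O(\log n)$ extra coordinates. This step uses moment matching, a classical tool for statistical lower bounds (see Wu and Yang, 2016).

### 2.3 Lower bounds in restricted models

Unconditional polynomial lower bounds for general static data structures are beyond current techniques; see Gajulapalli et al. (2026). Such bounds are known in the list-of-points model (Andoni et al., 2017; Ahle and Knudsen, 2020; Andoni et al., 2025). There, the rule assigning points to lists is fixed before the data are seen. Those bounds also lose a factor $n^{o(1)}$, which is the entire saving that we want to measure.

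Our model has a fixed budget in place of variable-length lists, and it lets the table depend arbitrarily on the data. The cell-by-cell counting follows the expansion approach of Panigrahy et al. (2010). Lemma 2 uses the extraction of a spread subfamily, as in Alweiss et al. (2021), and a likelihood-ratio moment computation related to that of Mossel et al. (2022).

## 3 Setting and Proposed Algorithm

### 3.1 The i.i.d. score model

**Definition 1.** A law $F$ on $[0,\infty)$ with a density and unbounded support is *regular* if there are $\eta,x_0>0$ such that
$$\eta\le \frac{xf(x)}{\bar F(x)}\le\frac1\eta\log\frac1{\bar F(x)}\qquad\text{for all }x\ge x_0 .$$

Thus the tail decays at a rate between that of a Pareto law and that of a Weibull law. The exponential, gamma, Weibull, log-normal and Pareto laws are regular.

Put $t_0=1/\bar F(2x_0)$. For $t\ge t_0$, define the quantile $Q(t)$ by $\bar F(Q(t))=1/t$. The middle expression in Definition 1 is the derivative of $\log(1/\bar F)$ with respect to $\log x$. Hence, for $t_0\le t\le t'$,
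$$\Big(\frac{\log t'}{\log t}\Big)^{\eta}\le\frac{Q(t')}{Q(t)}\le\Big(\frac{t'}t\Big)^{1/\eta}.\tag{1}$$
The definition also gives
$$f\ge\frac{\eta}{t\,Q(t)}\quad\text{on }[Q(t)/2,\,Q(t)].\tag{2}$$

**Definition 2.** An *$F$-instance* consists of a distribution $\mu$ on $[0,\infty)^d$ and a query $\mathbf w$ with entries in $\{0\}\cup[2^{-n},1]$, such that $\mathbf w^T\mathbf h$ has law exactly $F$ when $\mathbf h\sim\mu$. The rows of $H$ are drawn independently from $\mu$.

An algorithm knows $F$, $n$ and $d$, but not $\mu$, and it pre-processes $H$ before seeing $\mathbf w$. It has *success probability $\beta$* if, on every $F$-instance, it returns the best index with probability at least $\beta$ over $H$ and its own coins.

The range condition on $\mathbf w$ only ensures that exponents fit in a machine word. We fix $\beta\in(0,1)$ and an arbitrary constant $C\ge10$. A *word* has $\lfloor C\log_2n\rfloor$ bits.

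**Definition 3.** A *screening algorithm with budget $B$* has two phases.

1. From $H$, it computes a *summary* of $B$ words and a *table* of at most $n^C$ cells, each holding one item index.
2. From $\mathbf w$ and the summary, it selects at most $B$ cells and returns the best item stored in them.

Both phases may use shared randomness and unlimited computation. We write $B^*$ for the least budget that achieves success probability $\beta$.

Sampling-MIPS fits this model once its column sums are stored in words. The sums form the summary, and each draw from an alias table needs two cells. The dWedge algorithm fits as well. Adaptive methods, such as graph search, do not; they are covered by Theorem 3.

### 3.2 Sampling from powers of the inner product

For a multi-index $\alpha$ of total degree $k$, let $\mathbf h^\alpha$ be the corresponding monomial. Then
$$c_j^k=\sum_{|\alpha|=k}\binom k\alpha\mathbf w^\alpha\mathbf h_j^\alpha .$$
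This is a non-negative inner product in dimension $W=\binom{d+k-1}{k}$, so two-step sampling applies to it.

**Algorithm 1** Power sampling with degree $k$ and $B$ draws

*Pre-processing.* For each $\alpha$:

1. Compute $S_\alpha=\sum_j\mathbf h_j^\alpha$. Build an alias table (Walker, 1977) for $P(j\mid\alpha)=\mathbf h_j^\alpha/S_\alpha$, or an arbitrary table if $S_\alpha=0$.
2. Round $S_\alpha$ up to a power of two, clip it to $[2^{-n^3},2^{n^3}]$, and store the result $\tilde S_\alpha$ in one word.

*Query.*

3. Build an alias table for $P(\alpha\mid\mathbf w)\propto\binom k\alpha\mathbf w^\alpha\tilde S_\alpha$.
4. Repeat $B$ times: draw $\alpha$, and then draw $j\sim P(\cdot\mid\alpha)$.
5. Compute the scores of the drawn items and return the best one.

Pre-processing takes $O(knW)$ arithmetic operations, and a query takes $O(kW+Bd)$. When $W\le n$, this gives a screening algorithm with budget $\max(W,2B)$. Up to rounding, the case $k=1$ is Sampling-MIPS with every drawn item verified.

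## 4 Mathematical Analysis

All proofs appear in Section 7. The saving available at degree $k$ is measured by
$$\Gamma_k(n)=\min_{t_0\le t\le n}\ t\,\Big(\frac{Q(n)}{Q(t)}\Big)^{k}.$$
When $d\ge3\log n$, we also write
$$D=\frac d{\log n},\qquad k_*=\frac{\log n}{\log D},\qquad\Gamma=\Gamma_{k_*}(n).$$
Roughly, $k_*$ is the degree at which the number of alias tables reaches $n$.

### 4.1 Upper bound

**Theorem 1.** *Let $F$ be regular. There is a constant $M$ such that, for every integer $1\le k\le\log n$ with $W\le n$, Algorithm 1 has success probability $\beta$ with*
$$B=O\Big(n\cdot\frac{1+\log\Gamma_k(n/M)}{\Gamma_k(n/M)}\Big)$$
*draws. If $k$ is fixed and $F$ has a finite $k$-th moment, then $B=O(n/Q(n)^k)$ draws suffice.*

### 4.2 Hiding a gap inside a prescribed law

Both lower bounds use the following construction. One hidden type of item supplies the top of the score distribution. The other types have moderate scores, and filler items supply the rest of the distribution.

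Put $M=8/\beta$. Given $t\in[t_0,\sqrt n]$, set
$$y=Q(t),\quad z=Q(Mn),\quad I=[y/2,y],\quad J=[Q(n/M),z],\quad R=\frac{Q(n)}{Q(t)}.$$
The intervals $I$ and $J$ are disjoint, and the $F$-probability $\tau$ of $J$ lies in $[1/n,M/n]$. Choose a power of two $\theta\in[\frac y{800z},\frac y{200z}]$. By (1), $\theta=\Theta(1/R)$.

Let $Z$ have law $F$ conditioned on $J$. Let $\xi$ be independent of $Z$, with a bounded density $\phi$ supported on $[y/2,3y/4]$. For $0\le s\le2\theta$, let $g_s$ be the density of $(1-s)\xi+sZ$. It is supported on $I$ and is at most $2\|\phi\|_\infty$.

Now take *types* $\mathbf b_i\in\{0,1\}^{d-1}$ with masses $m_i$, and a function $\bar g$ supported on $I$ such that
$$\bar g\le f/2,\qquad\int\bar g=\sum_im_i-\tau .\tag{3}$$
Define a distribution $\mu$ on items as follows.

- With probability $m_i$, the item has type $i$ and equals $(\xi,\,(Z-\xi)\mathbf b_i)$, using fresh copies of $\xi$ and $Z$.
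- Otherwise it is a filler $(x,\mathbf 0)$, where $x$ has sub-probability density $f\mathbf 1_{J^c}-\bar g$.

By (3), $\mu$ is a probability distribution on non-negative vectors.

For a query $\mathbf w=(1,\mathbf v)$ with entries as in Definition 2, call $s_i=\mathbf v^T\mathbf b_i$ the *overlap* of type $i$. An item of this type has score $(1-s_i)\xi+s_iZ$. The query *isolates* type $i^*$ if $m_{i^*}=\tau$, $s_{i^*}=1$, and all other overlaps are at most $2\theta$. In that case, define
$$\Delta=\sum_{i\ne i^*}m_ig_{s_i}-\bar g,\qquad\chi^2=\int_I\frac{\Delta^2}f .$$

**Lemma 1.** *Suppose $\mathbf w$ isolates $i^*$ and $H\sim\mu^{\otimes n}$. Any algorithm with success probability $\beta$ returns an item of type $i^*$ with probability at least $3\beta/4-\sqrt{n\chi^2}$.*

### 4.3 Lower bound for screening algorithms

Consider a grid with $r$ rows of $q$ positions each, where $\theta q$ is a positive integer. A *transversal* contains one position from each row. Let $\nu$ be the law of a set $a$ that contains $\theta q$ uniformly random positions from each row, independently across rows. Let $\nu_b$ be $\nu$ conditioned on $b\subseteq a$.

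The next lemma says that a fixed family of queries can hardly favor a random transversal more than by testing $k$ of its positions.

**Lemma 2.** *Let $k\ge1$ be an integer and let $L\ge k$. Put*
$$G=(e^2/\theta)^k,\qquad V=\frac{k^2\theta^2q}{15Lr},$$
*and assume $V\ge1$. For any family $A$ of sets, let $\hat\nu(A)=\max(\nu(A),e^{-L})$. If $b$ is a uniformly random transversal, then*
$$E_b\big(\nu_b(A)-G\hat\nu(A)\big)_+\le V^{-(k+1)}\hat\nu(A).$$

**Theorem 2.** *Let $F$ be regular and fix $\epsilon\in(0,1)$. There is a constant $\kappa>0$ with the following property. Suppose that $t\in[t_0,\sqrt n]$, $R=Q(n)/Q(t)$ and an integer $1\le k\le\log n$ satisfy*
$$\Big(\frac{\kappa\,k^2d}{R^4\log^3n}\Big)^{k+1}\ge n^{1+\epsilon}.\tag{4}$$
*Then*
$$B^*\ge\kappa^k\,\frac n{t\,R^k}.$$

**Corollary 1.** *Fix an integer $k\ge1$ and $\delta\in(\frac1{k+1},\frac1k)$, and let $d=\lceil n^\delta\rceil$. If $F$ is regular and has a finite moment of sufficiently high order, depending only on $\delta$, then*
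$$B^*=\Theta\big(n/Q(n)^k\big).$$

**Corollary 2.** *Let $F$ be regular and $3\log n\le d\le n^{o(1)}$. If $\Gamma=n^{o(1)}$, then $B^*=n/\Gamma^{1+o(1)}$.*

The failure exponent in Theorem 2 of Ding et al. is also optimal up to a constant factor, among samplers with independent draws.

**Corollary 3.** *Let $F$ be exponential and $d=\lceil n^\delta\rceil$ with $\frac12<\delta<1$. Fix $\rho>0$. Consider a screening algorithm with a summary of $o(n/\log n)$ words. Suppose it makes $\lceil\rho n\rceil$ draws of at most two cells each, and the draws are i.i.d. given the pre-processing and the query. Then on some $F$-instance it fails with probability at least $n^{-O(\rho)}$, where the hidden constant does not depend on $\rho$.*

### 4.4 Lower bound for arbitrary algorithms

We now allow any randomized word-RAM algorithm. It receives its inputs as floating-point numbers, with one word each for the mantissa and the exponent. We call $F$ *computable* if $F(x)$ can be evaluated to $\ell$ bits in time polynomial in $\ell$ and the bit length of $x$.

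We use the following conjecture, which follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Randomized Orthogonal Vectors Conjecture (OVC).** For every $\epsilon>0$ there is a constant $p$ such that no bounded-error algorithm running in time $O(\mathcal N^{2-\epsilon})$ decides whether two sets $X,Y\subseteq\{0,1\}^{p\log\mathcal N}$ of size $\mathcal N$ contain an orthogonal pair in $X\times Y$.

In a reduction from a worst-case problem, the histogram of overlaps is unknown and changes with the query, whereas the filler must be fixed in advance. The next lemma resolves this.

**Lemma 3.** *Fix $\gamma\in(0,\frac18]$, and let $t=n^\gamma$, $N=\lceil n^{1-3\gamma}\rceil$ and $K=\lceil2\log_2n\rceil$. Let $\mathbf b_1,\dots,\mathbf b_N\in\{0,1\}^{d'}$ be types of mass $\tau$, where $d'+K+1\le d\le n^{o(1)}$. One can add $K$ coordinates and $K$ types, and choose $\phi$ and $\bar g$ independently of the $\mathbf b_i$, so that (3) and the following hold.*

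*Suppose $\mathbf v$ has overlap $1$ with an unknown type $i^*\le N$ and overlap at most $\theta$ with the other $N-1$ types. In time $n^{1-4\gamma+o(1)}$, a randomized procedure appends $K$ entries to $\mathbf v$ so that the resulting query isolates $i^*$ and $E[n\chi^2]\le n^{-\gamma+o(1)}$.*

**Theorem 3.** *Let $F$ be regular and $3\log n\le d\le n^{o(1)}$.*

*(i) If $\Gamma\ge n^{\Omega(1)}$, then Algorithm 1 achieves success probability $\beta$ with pre-processing time $O(n^2)$ and query time $n^{1-\Omega(1)}$.*

*(ii) Suppose $\Gamma=n^{o(1)}$, $F$ is computable, and $d=d(n)$ can be computed in time polynomial in $n$. Under OVC, for every $\epsilon>0$, no algorithm with polynomial pre-processing time and query time $O(n^{1-\epsilon})$ has success probability $\beta$.*

## 5 Results for Common Distributions

We evaluate $\Gamma$ for three laws, assuming $3\log n\le d\le n^{o(1)}$.

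**Exponential.** Here $Q(t)=\log t$. The minimum defining $\Gamma$ is attained at $\log t=k_*$, so $\Gamma=(e\log D)^{k_*}$.

**Log-normal.** For the standard log-normal law, $\log Q(t)=\sqrt{2\log t}+o(1)$. When $k_*\le\sqrt{2\log n}$, minimizing over $t$ gives
$$\log\Gamma=k_*\sqrt{2\log n}-k_*^2/2+O(k_*).$$
For larger $k_*$ we have $\Gamma\ge n^{\Omega(1)}$, because $\Gamma_k(n)$ is non-decreasing in $k$.

**Pareto of index $p$.** Here $Q(t)=t^{1/p}$, so $\Gamma_k(n)=n$ for all $k\ge p$.

The table collects the consequences. Its last two rows are unconditional bounds on the screening budget.

| | Exponential | Log-normal | Pareto |
|---|---|---|---|
| Time $n^{1-\Omega(1)}$ attainable | $d=O(\log n)$ | $\log d=O(\sqrt{\log n})$ | all $d=n^{o(1)}$ |
| Unattainable under OVC | $d=\omega(\log n)$ | $\log d=\omega(\sqrt{\log n})$ | — |
| $\log(n/B^*)$ in the hard range, $d=n^{o(1)}$ | $\sim\dfrac{\log n\,\log\log D}{\log D}$ | $\sim\dfrac{\sqrt2\,\log^{3/2}n}{\log d}$ | — |
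| $B^*$ for $d=n^\delta$, $\frac1{k+1}<\delta<\frac1k$ | $\Theta(n/\log^kn)$ | $\Theta(ne^{-k\sqrt{2\log n}})$ | $\Theta(n^{1-k/p})$ for large $p$ |

## 6 Conclusion

For regular i.i.d. scores, the saving available to a screening algorithm is governed by the quantiles of the law and by the largest tensor power that the algorithm can afford. For exponential scores with $d=n^\delta$ and $\frac12<\delta<1$, only the first power is affordable, and Sampling-MIPS is optimal. Under OVC, no algorithm with polynomial pre-processing can turn its logarithmic saving into a polynomial one once $d=\omega(\log n)$.

Our lower bounds concern the worst item distribution consistent with $F$, so particular data sets may be much easier. The sharp bounds are proved only for screening algorithms. We leave open the exact order of $B^*$ at the boundary dimensions $d=n^{1/k}$.

## 7 Supplementary Materials: Proofs

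### 7.1 Proof of Theorem 1

Take $M$ with $2e^{-M}+2/M\le1-\beta$. Put $m=n/M$ and
$$\psi=E\big[\min(1,c_1/Q(m))^k\big].$$
We use three events.

- $c_{\max}\ge Q(m)$. This fails with probability at most $e^{-M}$.
- $c_{\max}\le2^n$. This fails with probability at most $1/n$, since $Q(n^2)\le2^n$ by (1).
- $\sum_j\min(1,c_j/Q(m))^k\le Mn\psi$. This fails with probability at most $1/M$, by Markov's inequality.

Assume all three hold. Then $c_{\max}\ge1$ and $\sum_j(c_j/c_{\max})^k\le Mn\psi$.

If $\mathbf w^\alpha>0$, then $S_\alpha\le nc_{\max}^k/\mathbf w^\alpha\le n2^{2nk}$. Hence $S_\alpha\le\tilde S_\alpha\le2S_\alpha+2^{-n^3}$. The normalizing constant in step 3 is therefore at most
$$2\sum_jc_j^k+d^k2^{-n^3}\le3\sum_jc_j^k .$$
Each draw hits the best item with probability at least $1/(3Mn\psi)$. So $\lceil3M^2n\psi\rceil$ draws miss it with probability at most $e^{-M}$, and the total failure probability is at most $1-\beta$.

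It remains to bound $\psi$. Write $\Gamma'=\Gamma_k(m)$, so that $1\le\Gamma'\le m$. The variable $U=1/\bar F(c_1)$ has density $u^{-2}$ on $[1,\infty)$. Treating the cases $U<t_0$, $t_0\le U\le m$ and $U>m$ separately, the definition of $\Gamma'$ gives
$$\min(1,c_1/Q(m))^k\le t_0\min(1,U/\Gamma').$$
Thus $\psi\le t_0(1+\log\Gamma')/\Gamma'$.

If $k$ is fixed and $E[c_1^k]<\infty$, then $\psi\le E[c_1^k]/Q(m)^k=O(Q(n)^{-k})$ by (1). ∎

### 7.2 Proof of Lemma 1

Under $\mu$, the score has density $f+\Delta$. By (3), $\int\Delta=0$ and $f+\Delta\ge f/2$.

Define $\mu'$ by reweighting each item whose score $c$ lies in $I$ by the factor $f(c)/(f(c)+\Delta(c))$. Then $(\mu',\mathbf w)$ is an $F$-instance, and
$$\mathrm{KL}(\mu\,\|\,\mu')=\int_I(f+\Delta)\log\Big(1+\frac\Delta f\Big)\le\chi^2 .$$
By Pinsker's inequality, $\mu^{\otimes n}$ and $\mu'^{\otimes n}$ are within total variation distance $\sqrt{n\chi^2}$.

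Under $\mu'$, we have $P(c_{\max}\notin J)\le e^{-M}+1/M\le\beta/4$. So the returned item has score in $J$ with probability at least $3\beta/4$. Under $\mu$, this probability decreases by at most $\sqrt{n\chi^2}$, and almost surely every item with score in $J$ has type $i^*$. ∎

### 7.3 Proof of Lemma 2

Put $\ell=\lceil L/k\rceil\le2L/k$ and $\sigma=k\theta/(r\ell)$. Then $\theta\sigma q\ge e^2V$. For each integer $j\ge0$, let
$$\mathcal B_j=\{b:\ \nu_b(A)>e^{2k}\theta^{-j}\hat\nu(A)\}.$$
We claim that
$$P(b\in\mathcal B_j)\le(\sigma q)^{-(j+1)}.\tag{5}$$

Suppose not, and draw $b$ uniformly from $\mathcal B_j$. Choose an inclusion-maximal set $S$ of positions with $P(S\subseteq b)\ge\sigma^{|S|}$. One exists because the empty set qualifies. Since
$$P(S\subseteq b)<q^{-|S|}(\sigma q)^{j+1}$$
and $\sigma q>1$, we have $|S|\le j$.

Condition on $S\subseteq b$, and put $b'=b\setminus S$. By maximality, $P(U'\subseteq b')\le\sigma^{|U'|}$ for every set $U'$. Hence, for every fixed set $U$,
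$$E\,\theta^{-|b'\cap U|}=\sum_{U'\subseteq U}(\theta^{-1}-1)^{|U'|}P(U'\subseteq b')\le e^{\sigma|U|/\theta}.\tag{6}$$

The mixture $E\nu_b$ has density
$$\Lambda(a)=E\big[\theta^{-|b'|}\mathbf 1(b'\subseteq a)\big]$$
with respect to $\nu_S$. If $U$ avoids the rows met by $S$, then $\nu_S(U\subseteq a)\le\theta^{|U|}$, because each row is sampled without replacement. Take independent copies $b'_1,\dots,b'_\ell$ of $b'$, and apply (6) to each in turn:
$$E_{\nu_S}\Lambda^\ell\le E\prod_{i=1}^\ell\theta^{-|b'_i\cap(b'_1\cup\dots\cup b'_{i-1})|}\le e^{\sigma r\ell^2/\theta}=e^{k\ell}.$$

Since $\nu(S\subseteq a)=\theta^{|S|}$, we have $\nu_S(A)\le\theta^{-j}\hat\nu(A)$. Also $\hat\nu(A)^{-1/\ell}\le e^{L/\ell}\le e^k$. Hölder's inequality now gives
$$E\nu_b(A)\le e^k\,\nu_S(A)^{1-1/\ell}\le e^{2k}\theta^{-j}\hat\nu(A).$$
This is impossible, since every $b$ in the mixture lies in $\mathcal B_j$. So (5) holds.

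Finally, the positive part in the lemma vanishes outside $\mathcal B_k$. On $\mathcal B_j\setminus\mathcal B_{j+1}$ it is at most $e^{2k}\theta^{-(j+1)}\hat\nu(A)$. By (5), its expectation is at most
$$e^{2k}\hat\nu(A)\sum_{j\ge k}(e^2V)^{-(j+1)}\le V^{-(k+1)}\hat\nu(A).\qquad∎$$

### 7.4 Proof of Theorem 2

Consider a screening algorithm with success probability $\beta$ and budget $B$. We may assume $1\le B<n$.

**Parameters.** Use the construction of Section 4.2 with $\phi$ uniform, so that $g_s\le8/y$. Set
$$N=\Big\lfloor\frac{\eta n}{8M^4t}\Big\rfloor,\qquad r=\Big\lceil\frac{6\log n}\theta\Big\rceil,\qquad L=C\log n .$$
By (2),
$$N\tau g_s\le M^{-3}f\qquad(0\le s\le2\theta).\tag{7}$$

Let $q$ be the largest multiple of $1/\theta$ with $rq\le d-1$. Condition (4) implies $d\ge R^4\log n/\kappa$, while $r/\theta=O(R^2\log n)$. For small $\kappa$, therefore, $q\ge d/(2r)$. The parameter $V$ of Lemma 2 is then $\Omega(k^2d/(R^4\log^3n))$, with a constant independent of $\kappa$. After decreasing $\kappa$, (4) gives
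$$V^{k+1}\ge n^{1+\epsilon}.$$

**The random instance.** Identify the grid with $rq$ of the coordinates, and set the unused coordinates to zero. Let the types be the indicator vectors of independent uniform transversals $b_1,\dots,b_N$, each with mass $\tau$. Choose $i^*$ uniformly, draw $a\sim\nu_{b_{i^*}}$, and put $\mathbf v=\mathbf 1_a/r$.

Then $s_{i^*}=1$. Given $(i^*,a)$, the other overlaps are independent copies of $s\sim\mathrm{Bin}(r,\theta)/r$. Define
$$\bar g=(N-1)\tau\,E[g_s\mid s\le2\theta].$$
This function is not random, and it satisfies (3) by (7). Given the types, draw $H\sim\mu^{\otimes n}$ independently of $(i^*,a)$.

By Chernoff's bound, $P(s>2\theta)\le e^{-r\theta/3}\le n^{-2}$. So the query isolates $i^*$ with probability at least $1-1/n$. Conditioned on this event, $\Delta$ is a sum of $N-1$ independent centered functions. By (7),
$$E[n\chi^2]\le nN\tau^2\sup_s\int_I\frac{g_s^2}f\le n\tau M^{-3}\le M^{-2}.$$
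By Lemma 1, the algorithm returns an item of type $i^*$ with probability at least
$$(1-1/n)(3\beta/4-\beta/8)\ge\beta/2.$$
Fix the algorithm's coins so that this bound still holds.

**Counting cells.** For a possible summary $u$ and a cell $x$, let $A^u_x$ be the family of sets $a$ on which the algorithm selects $x$. These families do not depend on the types. Each query selects at most $B$ of the at most $e^L$ cells, so
$$\sum_x\hat\nu(A_x^u)\le B+1 .$$
Define
$$X^u(b)=\min\Big\{1,\ \sum_x\big(\nu_b(A^u_x)-G\hat\nu(A^u_x)\big)_+\Big\}.$$

Condition on the types and on $H$, including the type labels of its items. This fixes the table and the summary $u$. The probability of returning an item of type $i^*$ is at most
$$\frac1N\sum_{i=1}^N\min\Big\{1,\sum_{x\text{ holds type }i}\nu_{b_i}(A^u_x)\Big\}\le\frac{G(B+1)}N+\frac1N\sum_{i=1}^NX^u(b_i).\tag{8}$$
Here we used that each cell holds only one item.

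The summary depends on the types, so we bound the last sum for all summaries at once. For fixed $u$, Lemma 2 gives
$$E X^u(b)\le(B+1)n^{-1-\epsilon}\le n^{-\epsilon}.$$
Put $\lambda=\frac\epsilon2\log n$. Since $X^u\in[0,1]$, we have $Ee^{\lambda X^u(b)}\le1+n^{-\epsilon/2}$. There are at most $n^{CB}$ summaries, and the $b_i$ are independent. Hence
$$E\max_u\sum_iX^u(b_i)\le\frac1\lambda\log\sum_uE\,e^{\lambda\sum_iX^u(b_i)}\le\frac{2CB}\epsilon+o(N).$$

Taking expectations in (8) yields
$$\frac\beta2\le\Big(2G+\frac{2C}\epsilon\Big)\frac BN+o(1).$$
Thus $B=\Omega(N/G)$. Since $N=\Theta(n/t)$ and $G=(O(R))^k$, the theorem follows after decreasing $\kappa$ once more. ∎

### 7.5 Proof of Corollary 1

A finite moment of order $\ell$ gives $Q(n)=O(n^{1/\ell})$. Choose $\ell$ so large that
$$(\delta-4/\ell)(k+1)>1\qquad\text{and}\qquad k\delta<1-k/\ell.$$

The first inequality gives (4) with $t=t_0$ and a small $\epsilon$. So $B^*=\Omega(n/Q(n)^k)$.

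The second gives $\ell>k$ and $W\le d^k=o(n/Q(n)^k)$. The matching upper bound then follows from Theorem 1. ∎

### 7.6 Proof of Corollary 2

Let $t$ attain the minimum defining $\Gamma$, and let $R=Q(n)/Q(t)$. Then
$$\log\Gamma=\log t+k_*\log R=o(\log n).$$
Therefore $t=n^{o(1)}$ and $\log R=o(\log D)$. By (1), $R\to\infty$. In summary,
$$t=n^{o(1)},\qquad R=D^{o(1)},\qquad D\to\infty,\qquad k_*=o(\log\Gamma).\tag{9}$$
Also $k_*\to\infty$, because $d=n^{o(1)}$. Fix $\epsilon\in(0,1)$.

**Lower bound.** Take $k=\lceil(1+2\epsilon)k_*\rceil$, which is at most $\log n$ by (9). The base in (4) is at least
$$\frac{\kappa D}{R^4\log^2D}=D^{1-o(1)}.$$
Since $D^{k_*}=n$, condition (4) holds. Theorem 2 and (9) give $B^*\ge n/\Gamma^{1+2\epsilon+o(1)}$.

**Upper bound.** For any fixed $\lambda\in(0,1)$ and $k=\lfloor\lambda k_*\rfloor$,
$$W\le(2ed/k)^k\le\big(11\lambda^{-1}D\log D\big)^{\lambda k_*}.\tag{10}$$
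This estimate uses only $3\log n\le d\le n^{o(1)}$. Take $\lambda=1-\epsilon$. As $D\to\infty$, we get $W\le n^{1-\epsilon+o(1)}$. By (1) and (9),
$$\Gamma_k(n/M)\ge M^{-k/\eta}\,\Gamma_k(n)\ge M^{-k/\eta}\,\Gamma^{k/k_*}=\Gamma^{1-\epsilon-o(1)}.$$
Theorem 1 gives $B^*\le n/\Gamma^{1-\epsilon-o(1)}$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### 7.7 Proof of Corollary 3

Keep only the first $B_0=\lfloor\kappa'n/\log n\rfloor$ draws, where $\kappa'$ is a small constant. The result is a screening algorithm with budget $2B_0$. By Corollary 1 with $k=1$ and $\beta=\frac12$, it fails with probability at least $\frac12$ on some $F$-instance.

On this instance, let $P$ be the probability that one draw finds the best item, conditioned on $H$ and the pre-processing. Then $E(1-P)^{B_0}\ge\frac12$. For $B=\lceil\rho n\rceil\ge B_0$, Jensen's inequality gives
$$E(1-P)^B\ge2^{-B/B_0}=n^{-O(\rho)}.\qquad∎$$

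### 7.8 Proof of Lemma 3

**Smoothing.** Let $\xi$ equal $y/2$ plus the sum of $K+2$ independent uniform variables on $[0,\ell]$, where $\ell=y/(4K+8)$. Differentiating a convolution with one uniform density produces a difference quotient. Hence
$$\|\phi^{(j)}\|_\infty\le\ell^{-1}(2/\ell)^j\qquad(0\le j\le K).$$

For $x\in[-1,1]$, put $u=\theta(1+x)$ and $s(x)=u/(1+u)$. The range of $s(x)$ contains $[0,\theta]$ and is contained in $[0,2\theta]$. For $c\in I$,
$$g_{s(x)}(c)=(1+u)\,E\,\phi\big(c-u(Z-c)\big).$$
Expand $\phi$ around $c$ to degree $K-1$. We have $|u(Z-c)|\le2\theta z\le y/100$ and $\ell K\ge y/8$. So the remainder is at most
$$\frac1\ell\cdot\frac{(4\theta z/\ell)^K}{K!}\le\frac1\ell\Big(\frac{4e\theta z}{\ell K}\Big)^K\le\frac{2^{-K}}\ell\le\frac1{\ell n^2}.$$
Thus, for each $c\in I$, there is a polynomial $P_c$ of degree at most $K$ with
$$|g_{s(x)}(c)-P_c(x)|\le\frac2{\ell n^2},\qquad|P_c(x)|\le\frac4\ell\qquad(-1\le x\le1).\tag{11}$$

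**The added types.** Add the unit vectors of the $K$ new coordinates as types, each with mass $\omega=4K^4N\tau$. The query sets their overlaps freely through its new entries. Let $\mathcal A$ be the arcsine law on $[-1,1]$, and define
$$\bar g=(K\omega+N\tau)\int g_{s(x)}\,d\mathcal A(x)-\tau g_0 .$$
It has the integral required by (3). On $I$ we also have $\bar g\le n^{-3\gamma+o(1)}/y\le f/2$, by (2).

**Choosing the new entries.** Sample $m=\lceil n^{1-4\gamma}\rceil$ of the $N$ original types uniformly with replacement. Compute their overlaps, replacing an overlap of $1$ by $0$. Let $\hat\lambda$ be the empirical law of the corresponding values of $x$. Let $\lambda$ be the same law taken over all $N$ types.

Let $T_j$ be the Chebyshev polynomials, and put
$$\zeta_j=-\frac1{4K^4}\int T_j\,d\hat\lambda .$$
We will find $x_1,\dots,x_K\in[-1,1]$ such that
$$\Big|\sum_{i=1}^KT_j(x_i)-\zeta_j\Big|\le n^{-2}\qquad(1\le j\le K).\tag{12}$$

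Put $\vartheta_i=\pi(i-\frac12)/K$, and define $\Phi:\mathbb R^K\to\mathbb R^K$ by
$$\Phi_j(\mathbf e)=\sum_i\cos\big(j(\vartheta_i+e_i)\big).$$
We use the identity $\sum_i\cos(j\vartheta_i)=0$ for $1\le j<2K$. It gives $\Phi(\mathbf 0)=\mathbf 0$. It also shows that the rows of $\Phi'(\mathbf 0)=(-j\sin j\vartheta_i)_{j,i}$ are orthogonal, with squared norms at least $K/2$. Hence $\|\Phi'(\mathbf 0)^{-1}\|\le1$. Moreover,
$$\|\Phi'(\mathbf e)-\Phi'(\mathbf 0)\|\le K^3\|\mathbf e\|_2,\qquad\|\zeta\|_2\le\frac1{4K^3}.$$
Therefore the map
$$\mathbf e\mapsto\mathbf e-\Phi'(\mathbf 0)^{-1}\big(\Phi(\mathbf e)-\zeta\big)$$
sends the ball of radius $1/(2K^3)$ into itself and is a $\frac12$-contraction there. Its fixed point solves $\Phi(\mathbf e)=\zeta$.

After $O(\log n)$ iterations with $O(\log n)$-bit arithmetic, the points $x_i=\cos(\vartheta_i+e_i)$ satisfy (12). The slack in (12) also lets us take each $s(x_i)$ to be an $O(\log n)$-bit number. Append $s(x_1),\dots,s(x_K)$ to $\mathbf v$. These entries lie between $\Omega(\theta/K^2)$ and $2\theta$, so the query is admissible and isolates $i^*$. The total time is $m\,n^{o(1)}$.

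**The error.** By the definitions,
$$\Delta=N\tau\int g_{s(x)}\,d(\lambda-\hat\lambda)+\int g_{s(x)}\,d\upsilon,$$
where
$$\upsilon=N\tau\hat\lambda+\omega\sum_i\delta_{x_i}-(K\omega+N\tau)\mathcal A$$
and $\delta_x$ denotes a point mass. Call the two terms $\Delta_1$ and $\Delta_2$.

The first term is a sampling error. Since $g_s/f=O(Kt)$ on $I$,
$$E\int_I\frac{\Delta_1^2}f\le\frac{(N\tau)^2}m\,O(Kt)=n^{-1-\gamma+o(1)}.$$

The signed measure $\upsilon$ has total mass zero and total variation at most $2$. Since $\int T_j\,d\mathcal A=0$, (12) gives $|\int T_j\,d\upsilon|\le n^{-2}$ for $1\le j\le K$. By (11), the Chebyshev coefficients of $P_c$ are at most $8/\ell$ in absolute value, and so
$$|\Delta_2|=O\Big(\frac K{\ell n^2}\Big)=O\Big(\frac{K^2}{yn^2}\Big).$$
By (2), $\int_I\Delta_2^2/f=O(K^4t/n^4)$. The two estimates give $E[n\chi^2]\le n^{-\gamma+o(1)}$. ∎

### 7.9 Proof of Theorem 3

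**Part (i).** Take $k=\lfloor k_*/20\rfloor$. Since $D\ge3$, (10) gives $W\le\sqrt n$. Let $M$ be the constant of Theorem 1. For $t\in[t_0,n/M]$, put $R=Q(n)/Q(t)$.

If $R\ge M^{2/\eta}$, then (1) gives $Q(n/M)/Q(t)\ge\sqrt R$, and so
$$t\Big(\frac{Q(n/M)}{Q(t)}\Big)^k\ge tR^{k/2}\ge\Gamma^{k/(2k_*)}\ge n^{\Omega(1)}.$$
If $R<M^{2/\eta}$, the left inequality in (1) gives $t\ge n^{\Omega(1)}$. Hence $\Gamma_k(n/M)\ge n^{\Omega(1)}$, and Theorem 1 gives the stated running times.

Finite precision changes the success probability by only $o(1)$. Indeed, the two largest values of $\log(1/\bar F(c_j))$ differ by a standard exponential variable. By (1), the two largest scores therefore differ by a factor of at least $1+1/n$ with probability $1-o(1)$. This is far larger than the rounding errors.

**Part (ii).** Suppose such an algorithm exists, and assume $\epsilon\le\frac12$. Put $\gamma=\epsilon/4$, and take $t,N,K$ as in Lemma 3. By (9), $t=n^\gamma$ exceeds the minimizer in the definition of $\Gamma$. Since $Q$ is increasing, (9) gives
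$$1/\theta=D^{o(1)},\qquad D\to\infty.\tag{13}$$

Let $X,Y\subseteq\{0,1\}^{p\log\mathcal N}$ be an Orthogonal Vectors instance, where $p$ is an arbitrary constant. We may assume $\mathbf 0\notin X$. Put $n=\lceil\mathcal N^{1/C'}\rceil$. The constant $C'\ge2$ is chosen below and does not depend on $p$.

*Creating a gap.* We use Theorem 3.1 of Rubinstein (2018), which states the following.

> For $2\le T\le\ell$, set disjointness on $\ell$ bits has a polynomial-time Merlin–Arthur protocol. Merlin sends Alice $O(\ell\log T/T)$ bits, Alice and Bob toss $O(\log\ell)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise, she accepts each message with probability at most $\frac12$.

Choose a constant $T$ so that Merlin has at most $n^{\gamma/2}$ messages. Repeat the verification $\log_2(2/\theta)$ times with the same message from Merlin. The soundness error becomes $\theta/2$, and Bob has $\theta^{-O(1)}$ possible messages.

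Following Newman (1991), sample $r=O(\theta^{-1}\log n)$ coin sequences once and for all. By Chernoff's bound and a union bound, the following holds with probability $1-o(1)$: for every non-orthogonal pair in $X\times Y$ and every message of Merlin, Alice accepts on at most $\theta r$ of the sequences.

Index coordinates by pairs consisting of a sampled sequence and a message of Bob.

- For $\mathbf y\in Y$, let $\mathbf b(\mathbf y)$ indicate the messages that Bob sends.
- For $\mathbf x\in X$ and a message $u$ of Merlin, let $\mathbf v(\mathbf x,u)$ equal $1/r$ where Alice accepts and $0$ elsewhere.

An orthogonal pair has overlap $1$ for some $u$. A non-orthogonal pair has overlap at most $\theta$ for every $u$. By (13), the number of coordinates is
$$d'=\theta^{-O(1)}\log n=D^{o(1)}\log n\le d-K-1 .$$

*The reduction.*

1. Test each $\mathbf x\in X$ against $10N$ random elements of $Y$.
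2. Randomly partition $Y$ into groups of size $N$, padding with all-ones vectors. For each group, form the distribution $\mu$ of Lemma 3 from the types $\mathbf b(\mathbf y)$. Draw $n$ items from it, record their types, and pre-process them.
3. For every group, every $\mathbf x$ and every $u$, extend $\mathbf v(\mathbf x,u)$ by Lemma 3 and run the query. Stop any call that exceeds its time bound, and undo its writes afterwards. If the returned item has a type $\mathbf b(\mathbf y)$, test whether $\mathbf x^T\mathbf y=0$.

We answer yes only when an orthogonal pair has been verified.

*Correctness.* Suppose $\mathbf x^T\mathbf y=0$. If $\mathbf x$ has at least $\mathcal N/(10N)$ orthogonal partners, step 1 finds one with probability at least $1-1/e$.

Otherwise, $\mathbf y$ is the only partner of $\mathbf x$ in its group with probability at least $0.9$. For the correct $u$, Lemmas 1 and 3 then show that step 3 finds $\mathbf y$ with probability at least $3\beta/4-o(1)$. A constant number of repetitions gives bounded error.

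*Generating the items.* We need only the rounded value of $(\xi,Z-\xi)$ or of the filler coordinate, and these take polynomially many values. By (1) and (2), the endpoints of $I$ and $J$ are polynomially bounded and can be computed by bisection. Each required probability is given by values of $F$ and by integrals, against $F$ and $\mathcal A$, of functions with polynomially bounded Lipschitz constants. Summation on a polynomial grid therefore lets us sample a rounded database, within total variation distance $1/n$, in polynomial time.

The exponent of this polynomial does not depend on $p$. Choose $C'$ so that generating and pre-processing one database takes $O(n^{C'/2})$ time.

*Running time.* Steps 1 and 2 take time $\mathcal N^{3/2+o(1)}$. Step 3 takes time
$$\mathcal N\cdot\frac{\mathcal N}N\cdot n^{\gamma/2}\cdot n^{1-4\gamma+o(1)}=\mathcal N^{2-\gamma/(2C')+o(1)}.$$
The saving in the exponent does not depend on $p$, which contradicts OVC. ∎
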